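# Sharp Limits of Financial Market Control under Linear Price Impact

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a controller can prevent manipulation in the market of Ohashi (2022), which has momentum traders, permanent price impact $\lambda$, and immediate price impact $\mu$. In the original game of two-period speculators with unit orders, some quick response control makes no trade the unique subgame perfect outcome if and only if $\lambda<7\mu$. This corrects the condition $\lambda\le 2\mu$ stated there. With feedback of order $d\ge3$, the condition becomes $\lambda<(d+4)\mu$.

The condition $\lambda\le2\mu$ turns out to be exact for long-lived speculators. When it holds, one control eliminates net speculative trade in every Nash equilibrium of every population with bounded lifetimes and bounded gross orders. When it fails, any control that deters an $N$-period speculator with positions in $\{-1,0,1\}$ must allow orders or price moves of order $(\lambda/\mu-1)^N$, even if it is nonlinear or random. This exponential rate is attained when orders are integers. Over controls with bounded orders and prices, the infimum of that speculator's long-run profit is exactly $\lambda(\lambda-2\mu)/(\lambda-\mu)$ per period.

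*Journal of Economic Literature* Classification Numbers: G12, D49, C73

## 1 Introduction

This paper asks which linear pricing rules a controller, such as a central bank, can protect from manipulation by placing market orders, and how large the intervention must be.

I use the model of Ohashi (2022), which combines the price impact of Huberman and Stanzl (2004) with the momentum traders of De Long et al. (1990). There, each speculator lives for two periods and holds at most one unit. The controller uses a stabilizing linear feedback on three state variables, called a *quick response control*. Theorem 1 of that paper states that such a control can make no trade the unique subgame perfect equilibrium (SPE) outcome if and only if the pricing rule belongs to the *maximal set*
$$M=\{(\lambda,\mu)\in\mathbb R^2_{++}:\lambda\le2\mu\}.$$
Ohashi conjectures that prevention remains possible for more general strategies. He leaves open the treatment of long-lived speculators, stochastic terms, and the controller's budget.

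There are three main results.

First, the exact condition in the original game is $\lambda<7\mu$. More generally, feedback of order $d\ge3$ with eigenvalues of modulus at most $r<1$ can prevent manipulation if and only if $\lambda<(4+dr)\mu$ (Theorem 1). Every linear pricing rule can therefore be protected in that game. In particular, the "only if" part of the earlier theorem, read as a claim about each pricing rule, is false. Its proof treats only large ratios $\lambda/\mu$ and has later speculators abstain. A suitable control instead induces the second speculator to trade against the first.

Second, $M$ is exactly the set of rules that can be protected with orders and price moves bounded independently of the speculators' lifetime $N$ (Theorem 2). On $M$, a single quick response control works for every population with bounded lifetimes and gross orders. This proves the conjecture for such populations, with explicit bounds on the controller's inventory and outlay. For $\lambda<2\mu$, prevention also survives bounded, mean-zero noise orders. Outside $M$, deterring one speculator who can hold positions in $\{-1,0,1\}$ requires an intervention exponential in $N$, whatever the control. I identify the exponential rate for integer orders.

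Third, outside $M$, I compute the infimum of the long-run profit that a bounded control concedes to such a speculator (Theorem 3).

Several ideas come from earlier work. Hart (1977) studies profitable speculation against demand that depends on past prices. Gatheral (2010) and Alfonsi et al. (2012) relate the absence of manipulation to the positivity of trading costs, a property that control theory calls passivity. Under regularity conditions, feedback can make a system passive only if it has no unstable zeros (Byrnes et al., 1991; Byrnes and Lin, 1994; Navarro-López, 2005). The price equation below has an unstable zero exactly when $\lambda>2\mu$, and this principle motivates Theorem 2. What Theorem 2 adds is the analysis of equilibria among many speculators and finite-horizon bounds that hold for arbitrary controls and discrete positions. Neuman and Schied (2018) study a different game between a central bank and a speculator with linear impact, in which the bank defends a currency peg.

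## 2 The Model

One security is traded in periods $n=1,2,\dots$. Prices are measured from the initial price, and all variables with a date $n\le0$ are zero. In period $n$, the speculators, the momentum traders, and the controller simultaneously submit net orders $y_n$, $\xi_n$, and $u_n$. Write
$$q_n=y_n+\xi_n+u_n,\qquad Q_n=\sum_{k\le n}q_k,\qquad a_n=\sum_{k\le n}y_k .$$
Thus $a_n$ is the speculators' aggregate position. Fix $\lambda,\mu>0$ and $\beta\ge0$, and put $\gamma=\lambda/\mu-1>-1$. Prices and momentum orders are
$$p_n=\lambda Q_{n-1}+\mu q_n=\mu(Q_n+\gamma Q_{n-1}),\qquad \xi_n=\beta(p_{n-1}-p_{n-2}).\tag{1}$$
Hence
$$p_{n+1}-p_n=\mu(q_{n+1}+\gamma q_n),\tag{2}$$
and $(\lambda,\mu)\in M$ if and only if $\gamma\le1$.

Speculator $i$ submits orders $x^i_n$, so that $y_n=\sum_i x^i_n$. He maximizes the expectation of $\Pi_i=-\sum_np_nx^i_n$.

**Assumption 1.** The speculators form an *$(N,K)$-population*, where $N\ge2$ and $K\ge1$:

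1. Speculator $i$ enters at a fixed date $t_i$ and trades only in periods $t_i,\dots,t_i+N-1$. Finitely many speculators enter at each date.
2. His order sequence lies in a set $X_i\subset\mathbb R^N$ that contains zero. The coordinates of each element of $X_i$ sum to zero.
3. All feasible choices satisfy $\sum_i|x^i_n|\le K$ for every $n$.

Orders are chosen period by period. Each participant knows past prices, past aggregate orders, and his own past orders, and may also observe the past orders of others. Randomization is private and independent.

### 2.1 Definitions of the games

In the *two-period game* of Ohashi (2022), speculator $n$ buys $a_n\in\{-1,0,1\}$ units in period $n$ and closes the position in period $n+1$. Here $y_n=a_n-a_{n-1}$, $\Pi_n=a_n(p_{n+1}-p_n)$, and $N=K=2$.

A speculator is *flexible* if he can hold any sequence of positions in $\{-1,0,1\}$ over the first $N-1$ periods of his life. The game $G_N$ has one speculator, who enters in period 1 and has exactly these choices. It is an $(N,2)$-population. His choices and payoff are those of a coalition of the first $N-1$ speculators of the two-period game.

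A *control* is a rule, announced in advance, that determines $u_n$ from the events before period $n$, possibly at random. Its *size* is the supremum of $|u_n|$ and $|p_n|$ over all periods and feasible plays. If the size is at most $B$, then
$$|q_n|\le K+(1+2\beta)B,\tag{3}$$
and price levels are nonnegative when the initial price is at least $B$. The controller can recover past values of $y_n$, because it knows $q_n$, $\xi_n$, and $u_n$.

**Definition 1.** The market is *viable* under a control if some Nash equilibrium (NE) has no trade and every NE, pure or mixed, has $y_n=0$ almost surely for all $n$. The two-period game is *SPE-viable* if no trade is its unique pure SPE outcome.

In the two-period game, $y\equiv0$ means that nobody trades. In general it also permits orders that cancel each other and have no effect on prices.

**Lemma 1.** *If the control is deterministic and each $X_i$ is finite, an SPE exists in behavior strategies. In the two-period game, it can be taken pure.*

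**Proof.** See Appendix A. ∎

For $d\ge3$, let $z_n=(p_n,q_n,\dots,q_{n-d+2})^\top$ and consider a feedback $u_{n+1}=-Sz_n$. Because $\lambda>0$, the vector $z_n$ is an invertible linear function of $(Q_n,\dots,Q_{n-d+1})$. By (2), $\xi_{n+1}$ is linear in $z_n$. These feedbacks are therefore exactly the rules
$$u_n=-\xi_n-Q_{n-1}-\sum_{j=1}^d\delta_jQ_{n-j}$$
with real $\delta_j$. They give
$$Q_n+\delta_1Q_{n-1}+\dots+\delta_dQ_{n-d}=y_n.\tag{4}$$
The closed-loop *eigenvalues* are the roots $\varphi_1,\dots,\varphi_d$ of $\varphi^d+\delta_1\varphi^{d-1}+\dots+\delta_d$.

**Definition 2.** Such a feedback is a *quick response control of order $d$* if $|\varphi_j|<1$ for all $j$.

It has finite size, places no order before the first nonzero $q_n$, and returns the price to its initial level when speculation stops. The case $d=3$ is Definition 4 of Ohashi (2022).

## 3 The Results with Two-Period Speculators

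Fix a quick response control and put
$$g=\frac\lambda\mu-3-\delta_1,\qquad h=2g+3+(g+2)\delta_1+\delta_2 .$$
Equation (4) gives
$$Q_1=a_1,\qquad Q_2=a_2-(1+\delta_1)a_1,\qquad Q_3=a_3-a_2-\delta_1Q_2-\delta_2a_1 .$$
By (2), $p_{n+1}-p_n=\mu\big(Q_{n+1}+(\gamma-1)Q_n-\gamma Q_{n-1}\big)$. Substituting, and using $\gamma=g+2+\delta_1$, I obtain
$$\Pi_1=\mu a_1(a_2+ga_1),\qquad \Pi_2=\mu a_2(a_3+ga_2-ha_1).\tag{5}$$
The same formulas apply to speculators $n$ and $n+1$ if nobody trades before period $n$.

**Theorem 1.** *Consider the two-period game, and let $d\ge3$ and $0\le r<1$.*

1. *If $\lambda<(4+dr)\mu$, the quick response control of order $d$ with all eigenvalues equal to $-r$ makes the market viable and SPE-viable.*
2. *If $\lambda\ge(4+dr)\mu$, then under every quick response control of order $d$ with all $|\varphi_j|\le r$, there is a pure SPE in which speculator 1 trades.*

**Proof.** *Part 1.* Here $\delta_1=dr\ge0$, $\delta_2=\binom d2r^2\ge0$, and $g<1$. Suppose that some speculator trades with positive probability in an NE, and label the first such speculator 1. I show that each nonzero position he uses has a negative expected payoff. This is a contradiction, since he can abstain. By symmetry, take $a_1=1$.

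If $g<-1$, then $\Pi_1\le\mu(1+g)<0$.

Suppose that $-1\le g<1$. Then $h\ge2g+3$. For every $a_3$, equation (5) gives
$$
\begin{aligned}
a_2=1&:\quad \Pi_2\le\mu(1+g-h)\le-\mu(g+2)<0,\\
a_2=0&:\quad \Pi_2=0,\\
a_2=-1&:\quad \Pi_2\ge\mu(-1+g+h)\ge\mu(3g+2).
\end{aligned}
$$
The history $a_1=1$ has positive probability, so speculator 2 acts optimally there. He never chooses $a_2=1$. If $g<0$, it follows that $\Pi_1\le\mu g<0$. If $g\ge0$, his only optimal choice is $a_2=-1$, and $\Pi_1=\mu(g-1)<0$.

Thus every NE has no trade. A pure SPE exists by Lemma 1.

*Part 2.* Since $\delta_1=-\sum_j\varphi_j\le dr$, we have $g\ge1$. The choice $a_1=1$ therefore pays at least $\mu(g-1)\ge0$, whatever follows. Take a pure SPE. If speculator 1 abstains in it, then $a_1=1$ is also a best response. Changing his action to $a_1=1$, and keeping all other strategies, gives a pure SPE with trade. ∎

**Corollary 1.** *Some quick response control of order $d\ge3$ makes the two-period game SPE-viable if and only if $\lambda<(d+4)\mu$. For the controls of Ohashi (2022), the condition is $\lambda<7\mu$. For an arbitrary pricing rule, the least sufficient order $d\ge3$ is $\max\{3,\lfloor\lambda/\mu\rfloor-3\}$.*

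**Proof.** The inequality $\lambda<(4+dr)\mu$ holds for some $r\in[0,1)$ exactly when $\lambda<(d+4)\mu$. ∎

For example, let $\lambda=6.5\mu$, $d=3$, and $r=0.9$, so that $g=0.8$. A first buyer would earn $0.8\mu$ if nobody else traded. The control makes it profitable for his successor to sell, and the buyer then loses $0.2\mu$.

## 4 The Results with General Speculators

A speculator with a longer life can take for himself the profit that this control offers to his successor. This section shows that the dividing line then moves to $\lambda=2\mu$.

### 4.1 Pricing rules in the maximal set

Consider the quick response control of order 3 whose eigenvalues are all zero. It satisfies
$$u_n=-\xi_n-Q_{n-1},\qquad Q_n=y_n,\qquad p_n=\mu(y_n+\gamma y_{n-1}).\tag{6}$$
Unlike the control sketched with Ohashi's conjecture, it does not use the current speculative order.

Let $C_T=\sum_{n\le T}p_ny_n$ be the speculators' cumulative outlay. When all their positions are closed, it is their total loss.

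**Proposition 1.** *Let $\lambda\le2\mu$. Under control (6), the market is viable for every $(N,K)$-population. Along every play, in or out of equilibrium:*

1. *$|p_n|\le2\mu K$ and $|u_n|\le(1+4\beta\mu)K$.*
2. *The controller's inventory is $\sum_{k\le n}u_k=-a_{n-1}-\beta p_{n-1}$.*
3. *Its outlay satisfies $\sum_{n\le T}p_nu_n\le(2\mu/\lambda+4\beta\mu)\,C_T$.*
4. *If $y_n=0$ for $n>T$, then $p_n=u_n=0$ for $n\ge T+4$.*

**Proof.** Statements 1, 2, and 4 follow directly from (1), (6), and $|\gamma|\le1$. Also,
$$p_ny_n=\frac{p_n^2}{2\mu}+\frac\mu2\big(y_n^2-\gamma^2y_{n-1}^2\big).$$
Summing over $n\le T$ gives
$$C_T=\frac1{2\mu}\sum_{n\le T}p_n^2+\frac\mu2(1-\gamma^2)\sum_{n<T}y_n^2+\frac\mu2y_T^2,\tag{7}$$
in which every term is nonnegative. If all others always abstain, a speculator who exits at $T$ earns $-C_T\le0$. Universal abstention is therefore an NE.

Now take any NE. Each speculator can abstain, so $\mathbf E\Pi_i\ge0$. Let $I_T$ be the finite set of speculators with $t_i+N-1\le T$. The others have not traded before period $T-N+2$, so
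$$\sum_{i\in I_T}\Pi_i\le-C_T+K\sum_{n=T-N+2}^T|p_n|.$$
Taking expectations and using (7),
$$\sum_{n\le T}\mathbf Ep_n^2\le2\mu K\sum_{n=T-N+2}^T\mathbf E|p_n|.\tag{8}$$
By statement 1, the right side is bounded in $T$. Thus $\sum_n\mathbf Ep_n^2<\infty$, and hence $\mathbf E|p_n|\to0$. The right side of (8) then tends to zero, which forces $p_n=0$ almost surely for every $n$. By (6) and $y_0=0$, all $y_n$ vanish almost surely.

For statement 3, write $u_n=-y_{n-1}-\xi_n$. The inequality $2|st|\le s^2+t^2$ and (7) give
$$-\sum_{n\le T}p_ny_{n-1}\le\mu(1-\gamma)\sum_{n<T}y_n^2+\frac\mu2y_T^2\le\frac2{1+\gamma}C_T$$
and
$$-\sum_{n\le T}p_n\xi_n\le2\beta\sum_{n\le T}p_n^2\le4\beta\mu C_T .$$
Add these inequalities and use $1+\gamma=\lambda/\mu$. ∎

For the next proposition only, add to $q_n$ a noise order $\eta_n$ that the controller cannot distinguish from $y_n$. Assume that the $\eta_n$ are uniformly bounded, and that $\eta_n$ has mean zero conditional on the past and on all other period-$n$ orders.

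**Proposition 2.** *Let $\lambda<2\mu$. With such noise, the quick response control with eigenvalues $-\gamma,0,0$ has finite size and makes the market viable for every $(N,K)$-population.*

**Proof.** Equation (4) becomes $Q_n+\gamma Q_{n-1}=y_n+\eta_n$. Since $|\gamma|<1$, the sequence $Q_n$ is uniformly bounded, and so are $p_n$ and $u_n$.

Moreover $p_n=\mu(y_n+\eta_n)$, so $\mathbf E\Pi_i=-\mathbf E\sum_n\bar p_nx^i_n$ with $\bar p_n=\mu y_n$. These prices are bounded and satisfy $\sum_{n\le T}\bar p_ny_n\ge\sum_{n\le T}\bar p_n^2/(2\mu)$. The viability argument of Proposition 1 applies with $\bar p_n$ in place of $p_n$. ∎

### 4.2 Pricing rules outside the maximal set

Let $\gamma>1$, and define
$$v=\mu\Big(\gamma-\frac1\gamma\Big)=\frac{\lambda(\lambda-2\mu)}{\lambda-\mu}>0 .$$
Consider one flexible speculator, and number the periods of his life $1,\dots,N$. Let $\alpha_n$ be his position after period $n$, with $\alpha_0=\alpha_N=0$. By (2), his payoff is
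$$\Pi=\sum_{n=1}^{N-1}\alpha_n(p_{n+1}-p_n)=\mu\sum_{n=1}^Nq_n(\gamma\alpha_n+\alpha_{n-1}).\tag{9}$$
He can randomize so that the coefficient of $q_n$ has conditional mean zero for each $n<N$. The orders of others in those periods then contribute nothing to the expectation of (9).

**Lemma 2.** *Suppose that the speculator draws $\alpha_1,\dots,\alpha_{N-1}\in\{-1,0,1\}$ as a Markov chain, using a fresh private draw in each period, with*
$$\mathbf E[\alpha_n\mid\alpha_{n-1}]=-\alpha_{n-1}/\gamma\qquad(1\le n<N).$$
*Let $m_n=\Pr(\alpha_n\ne0)$. Under any control and any strategies of the other speculators for which $|q_n|\le\bar q$ during his life,*
$$\mathbf E\Pi\ge v\sum_{n=1}^{N-2}m_n-\mu(\bar q-\gamma)m_{N-1}.\tag{10}$$

**Proof.** Let $n<N$, and condition on the past and on the period-$n$ orders of everyone else. Then $q_n-\alpha_n$ is fixed. Because moves are simultaneous, $\gamma\alpha_n+\alpha_{n-1}$ has conditional mean zero. Therefore
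$$\mathbf E[q_n(\gamma\alpha_n+\alpha_{n-1})]=\mathbf E[\alpha_n(\gamma\alpha_n+\alpha_{n-1})]=\gamma m_n-m_{n-1}/\gamma .$$
For the last period, $\mathbf E[q_N\alpha_{N-1}]\ge-\bar q\,m_{N-1}$. Substitute into (9) and use $m_0=0$. ∎

**Proposition 3.** *Let $\lambda>2\mu$, and suppose that an $(N,K)$-population contains a flexible speculator. Let $\bar q$ be the supremum of $|q_n|$ over his life and over all feasible plays. Under any control for which some NE has no trade,*
$$\bar q\ge(\gamma+1)\gamma^{N-2}-1.\tag{11}$$
*In $G_N$, some such control attains equality whenever $(\gamma^2-1)\gamma^{N-3}\ge1$.*

**Proof.** Assume that $\bar q<\infty$, and let the speculator deviate as follows. He chooses $\alpha_1=\pm1$ with equal probabilities. For $2\le n<N$, he chooses $\alpha_n=-\alpha_{n-1}$ with probability $1/\gamma$, and $\alpha_n=0$ otherwise. Lemma 2 applies with $m_n=\gamma^{1-n}$ and gives
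$$\mathbf E\Pi\ge\lambda(1-\gamma^{2-N})-\mu(\bar q-\gamma)\gamma^{2-N}=\lambda-\mu(1+\bar q)\gamma^{2-N}.$$
His equilibrium payoff is zero, so the right side cannot be positive. This is (11). The control that attains equality is given in Appendix B. ∎

The deviation is a mixture of deterministic paths $\pm(1,-1,1,\dots)$ of different lengths. The bound therefore also holds when only pure deviations are allowed.

Proposition 3 implies that feedback of a fixed order gains almost nothing over $M$ when lifetimes are long.

**Corollary 2.** *Let $N\ge3$. If no trade is an NE outcome of $G_N$ under a quick response control of order $d$, then*
$$\lambda/\mu\le1+(3N^d)^{1/(N-2)}.$$
*For fixed $d$, the right side tends to 2 as $N\to\infty$.*

**Proof.** The claim is trivial if $\gamma\le1$, so let $\gamma>1$. The coefficient of $z^k$ in $\prod_j(1-\varphi_jz)^{-1}$ has modulus at most $(k+1)^{d-1}$. By (4) and $|y_n|\le2$, we have $|Q_n|\le2N^d$ and $|q_n|\le4N^d$ for $n\le N$. Then (11) gives $2\gamma^{N-2}\le4N^d+1$, so $\gamma^{N-2}\le3N^d$. ∎

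An intervention of exponential size is also sufficient when orders are integers.

**Proposition 4.** *Let $\lambda>2\mu$. For every $(N,K)$-population with integer orders, a deterministic control of size at most $CK^2N\gamma^N$ makes the market viable, where $C$ depends only on $\lambda,\mu,\beta$. The control places no order in equilibrium.*

**Proof.** Let $\tau$ be the first period with $y_\tau\ne0$, with $\tau=\infty$ if there is none. Put $s=\operatorname{sign}y_\tau$ and $D=2\mu NK^2$. Use the control
$$
u_n=\begin{cases}
0,&n\le\tau,\\
-\xi_n-(\lambda Q_{n-1}+sD)/\mu,&\tau<n<\tau+N,\\
-\xi_n-Q_{n-1},&n\ge\tau+N.
\end{cases}
$$
Prices vanish before $\tau$, and $p_\tau=\mu y_\tau$. For $\tau<n<\tau+N$,
$$p_n=\mu y_n-sD,\qquad Q_n=-\gamma Q_{n-1}+y_n-sD/\mu .$$
Afterwards $Q_n=y_n$. Hence $|Q_n|\le3NK^2\gamma^N/(\gamma-1)$ for all $n$. The size bound follows from (1) and $u_n=q_n-y_n-\xi_n$.

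Suppose that $\tau<\infty$, and let $\hat y_n$ be the total order of the speculators with $t_i\le\tau$. They all exit by period $\tau+N-1$, and $\sum_{n>\tau}\hat y_n=-y_\tau$. Since $|y_\tau|\ge1$,
$$\sum_{i:\,t_i\le\tau}\Pi_i=-\mu\sum_{n=\tau}^{\tau+N-1}y_n\hat y_n-D|y_\tau|\le-\mu NK^2.\tag{12}$$
In particular, a speculator who trades alone loses money, so universal abstention is an NE.

Take any NE. On entry, speculator $i$ knows whether $\tau\ge t_i$, because this is the event that all earlier $q_n$ are zero. He could abstain on this event and keep his strategy otherwise. Hence $\mathbf E[\Pi_i\mathbf 1\{t_i\le\tau\}]\ge0$.

These inequalities can be summed over $i$, since $\sum_i|\Pi_i|\mathbf 1\{t_i\le\tau\}\le NK(\mu K+D)$. All payoffs vanish when $\tau=\infty$, so (12) gives $0\le-\mu NK^2\Pr(\tau<\infty)$. Thus $\tau=\infty$ almost surely. ∎

### 4.3 The characterization

For a given population, let $B^*$ be the infimum of the sizes of all controls that make the market viable. Nonlinear, time-dependent, and random controls are included.

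**Theorem 2.** *Fix $K\ge2$. The quantity $B^*$ is bounded over all $N$ and all $(N,K)$-populations if and only if $(\lambda,\mu)\in M$. More precisely:*

1. *If $\lambda\le2\mu$, the single quick response control (6) makes the market viable for every such population, and*
$$B^*\le K\max\{2\mu,\,1+4\beta\mu\}.$$
2. *If $\lambda>2\mu$ and some speculator is flexible, then*
$$B^*\ge\frac{(\gamma+1)\gamma^{N-2}-1-K}{1+2\beta}.$$
3. *If $\lambda>2\mu$ and orders are integers, then $B^*\le CK^2N\gamma^N$.*

*When the hypotheses of both 2 and 3 hold, $\log B^*=N\log(\lambda/\mu-1)+O(\log N)$ as $N\to\infty$.*

**Proof.** Part 1 is Proposition 1. Part 2 follows from (3) and (11). Part 3 is Proposition 4. The equivalence follows because $G_N$ satisfies Assumption 1 and its speculator is flexible. ∎

The last result measures what a control of bounded size must concede outside $M$.

**Theorem 3.** *Let $\lambda>2\mu$, and let $V_N$ be the speculator's greatest expected payoff in $G_N$.*

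1. *Under any control of size at most $B$,*
$$V_N\ge(N-2)v-\mu\big(2+(1+2\beta)B\big).$$
2. *For each $\theta\in(0,1)$, there is a control, independent of $N$ and of size bounded in $N$, under which $V_N\le2vN/(1+\theta)$ for all $N$.*

*Consequently, over controls whose size is bounded in $N$, the infimum of $\limsup_N V_N/N$ is $\lambda(\lambda-2\mu)/(\lambda-\mu)$.*

**Proof.** *Part 1.* Choose $\alpha_1=\pm1$ with equal probabilities. For $2\le n<N$, reverse the position with probability $(1+1/\gamma)/2$, and keep it otherwise. Lemma 2 applies with $m_n=1$ for $1\le n<N$. Combine (10) with (3).

*Part 2.* I reflect the unstable zero, a device familiar from minimum-variance control (Åström, 1970). Set
$$u_n=-\xi_n+(1-1/\gamma)a_{n-1}-(1-\theta)Q_{n-1}.$$
Then $Q_n=\theta Q_{n-1}+a_n-a_{n-1}/\gamma$. Thus $|Q_n|\le2/(1-\theta)$, and the size is bounded in $N$.

For $z=e^{i\omega}$, put $A(z)=\sum_na_nz^n$ and $\Psi(z)=(1-z)/(1-\theta z)$. Then $\sum_nq_nz^n=\Psi(z)(1-z/\gamma)A(z)$, and
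$$\mu(1-z/\gamma)(\gamma+\bar z)=v-2i\mu\sin\omega .$$
Parseval's identity applied to (9) gives
$$\Pi=\frac1{2\pi}\int_{-\pi}^{\pi}\big(v\operatorname{Re}\Psi+2\mu\sin\omega\,\operatorname{Im}\Psi\big)\,|A|^2\,d\omega .$$
The second term in the parentheses is nonpositive, because $\operatorname{Im}\Psi=-(1-\theta)\sin\omega/|1-\theta z|^2$. For the first term, $|1-z|\le2$ gives
$$|1-\theta z|^2=(1-\theta)^2+\theta|1-z|^2\ge\frac{(1+\theta)^2}4|1-z|^2,$$
so $|\Psi|\le2/(1+\theta)$. Hence, along every play,
$$\Pi\le\frac{2v}{1+\theta}\sum_na_n^2\le\frac{2vN}{1+\theta}.$$
The final claim follows from part 1 and the limit $\theta\to1$. ∎

## 5 Concluding remarks

What a controller can achieve depends on how long a speculator, or a coalition, can keep trading. With two-period speculators and unit orders, it can turn successive speculators against each other. This protects all rules with $\lambda<7\mu$ under the original feedback, and every linear rule under feedback of higher order. With long-lived speculators, $\lambda=2\mu$ separates bounded from exponentially large interventions.

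The analysis assumes that the controller knows the parameters and can commit to its rule. Three questions are not settled here. Proposition 2 excludes the boundary $\lambda=2\mu$, and with noise it bounds the controller's orders but not its inventory. Proposition 4 requires integer orders. Finally, the bounds on $B^*$ outside $M$ have the same exponential rate but differ by a factor of order $N$.

## Appendix

### A Proof of Lemma 1

The proof is a truncation argument in the manner of Fudenberg and Levine (1983). For each $T$, require the speculators who enter after $T$ to abstain. The remaining game is finite and has perfect recall, so it has an SPE in behavior strategies. In the two-period game, the public history reveals all earlier actions, so backward induction gives a pure SPE. Extend each profile arbitrarily, by pure choices, to the other information sets.

There are countably many information sets, each with finitely many actions. A diagonal argument gives a subsequence of profiles that converges at every information set. The limit is pure if the profiles are pure.

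Fix a speculator and a subgame. Once $T$ exceeds both his exit date and the starting date of the subgame, his payoff there is the same in the truncated and full games. It is a continuous function of finitely many choice probabilities. His equilibrium inequalities therefore pass to the limit. ∎

### B Equality in Proposition 3

In $G_N$, put
$$W_n=\sum_{k\le n}q_k(\gamma a_k+a_{k-1}),\qquad c_n=\max\{W_n,1\}.$$
By (9), the payoff is $\mu W_N$. For $0\le n<N$, set $u_{n+1}=-\xi_{n+1}-a_n(c_n-1)$, so that $q_{n+1}=a_{n+1}-a_nc_n$. After period $N$, the controller returns $Q_n$ to zero in steps with $|q_n|\le1$.

I claim that $W_n\le0$ whenever $a_n=0$, and that $c_n+1\le(\gamma+1)\gamma^{n-1}$, for $1\le n\le N$. The proof is by induction, starting from $W_0=a_0=0$.

If $a_n=0$, then $W_{n+1}\le\gamma a_{n+1}^2$, which gives both claims at $n+1$.

If $a_n\ne0$, put $e=a_na_{n+1}$. Then $W_{n+1}\le c_n+(e-c_n)(\gamma e+1)$, that is,
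$$
W_{n+1}\le\begin{cases}
1-\gamma(c_n-1)\le1,&e=1,\\
0,&e=0,\\
\gamma(c_n+1)-1,&e=-1.
\end{cases}
$$
Both claims again hold at $n+1$.

Since $a_N=0$, every play has $W_N\le0$, and abstention is optimal. Finally, $|q_1|\le1$ and
$$|q_n|\le c_{n-1}+1\le(\gamma+1)\gamma^{N-3}\quad(2\le n<N),\qquad |q_N|\le c_{N-1}\le(\gamma+1)\gamma^{N-2}-1 .$$
If $(\gamma^2-1)\gamma^{N-3}\ge1$, the last bound is the largest. Together with (11), this gives equality. ∎

## References

1. Alfonsi, A., Schied, A., and Slynko, A., 2012. Order book resilience, price manipulation, and the positive portfolio problem. SIAM J. Financial Math. 3, 511–533.
2. Åström, K. J., 1970. *Introduction to Stochastic Control Theory*. Academic Press, New York.
3. Byrnes, C. I., Isidori, A., and Willems, J. C., 1991. Passivity, feedback equivalence, and the global stabilization of minimum phase nonlinear systems. IEEE Trans. Automat. Control 36, 1228–1240.
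4. Byrnes, C. I., and Lin, W., 1994. Losslessness, feedback equivalence, and the global stabilization of discrete-time nonlinear systems. IEEE Trans. Automat. Control 39, 83–98.
5. De Long, J. B., Shleifer, A., Summers, L. H., and Waldmann, R. J., 1990. Positive feedback investment strategies and destabilizing rational speculation. J. Finance 45, 379–395.
6. Fudenberg, D., and Levine, D., 1983. Subgame-perfect equilibria of finite- and infinite-horizon games. J. Econ. Theory 31, 251–268.
7. Gatheral, J., 2010. No-dynamic-arbitrage and market impact. Quant. Finance 10, 749–759.
8. Hart, O., 1977. On the profitability of speculation. Q. J. Econ. 91, 579–597.
9. Huberman, G., and Stanzl, W., 2004. Price manipulation and quasi-arbitrage. Econometrica 72, 1247–1275.
10. Navarro-López, E. M., 2005. Several dissipativity and passivity implications in the linear discrete-time setting. Math. Probl. Eng. 2005(6), 599–616.
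11. Neuman, E., and Schied, A., 2018. Protecting pegged currency markets from speculative investors. arXiv:1801.07784.
12. Ohashi, Y., 2022. A model of financial market control. arXiv:2205.01260.
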